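\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\kf}{\kappa_{\mathrm f}}
\newcommand{\ks}{\kappa_{\mathrm s}}

\begin{document}
\title{A Diabatic Theorem for Exploration with $Q$-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how rarely an action can be tried under a changing policy when every individual policy tries it often. Suppose that the policy at time $t$ gives each state--action pair stationary probability $\Omega(t^{-\gamma_\pi})$, mixes in bounded time, and moves by $O(t^{-\gamma_P})$ per step. The worst-case exponent of the visit rate is then $\kappa=\sum_{j\ge0}(\gamma_\pi-j\gamma_P)_+$, with the term $j=1$ deleted if the policies are fixed in advance. We prove the bound and construct matching examples, also when mixing times grow. Consequently, $Q$-learning with step size $t^{-\gamma_\alpha}$ always converges if $\gamma_\alpha+\kappa<1$ and can fail if $\gamma_\alpha+\kappa>1$.
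\end{abstract}

\section{Introduction}

$Q$-learning can only evaluate the actions that it tries. Under a fixed training policy, each state--action pair is tried at a rate given by its stationary probability. For this reason the smallest stationary probability is the usual measure of exploration in finite-time bounds. Once the policy changes, it is no longer clear that this number describes the trajectory.

Walton (2020) justifies its use through an adiabatic theorem, which keeps a slowly changing chain near its current equilibrium. In his model the transition matrix moves by $t^{-\gamma_P}$ at step $t$, the smallest stationary probability is at least of order $t^{-\gamma_\pi}$, the step size is $t^{-\gamma_\alpha}$, and mixing is uniformly fast. His bound for $Q$-learning tends to zero when
\[
\gamma_P>\gamma_\alpha+\gamma_\pi,\qquad 3\gamma_\pi<\gamma_\alpha<1-\gamma_\pi .
\]
If only the policy changes, the optimal $Q$-factor stays fixed, and his Theorem 2 relaxes the first condition to $\gamma_P>\gamma_\pi$. Below that value the adiabatic error exceeds the probabilities being approximated.

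We ask how far into this fast, or diabatic, regime the guarantee can be extended for a fixed Markov decision process (MDP). The stationary distributions can then overstate exploration by a polynomial factor, and we find its exact exponent. In the worst case over MDPs, the visit rate is $t^{-\kappa}$ with
\begin{align*}
\kappa&=\gamma_\pi+(\gamma_\pi-\gamma_P)_++(\gamma_\pi-2\gamma_P)_++(\gamma_\pi-3\gamma_P)_++\cdots
&&\text{if the policy may react to the past,}\\
\kappa&=\gamma_\pi+(\gamma_\pi-2\gamma_P)_++(\gamma_\pi-3\gamma_P)_++\cdots
&&\text{if the policies are fixed in advance.}
\end{align*}
The region in which $Q$-learning must converge is bounded by $\gamma_\alpha+\kappa=1$, a piecewise linear surface with infinitely many faces. As $\gamma_\pi\to0$, the critical value of $\gamma_P$ is asymptotic to
\[
\frac{\gamma_\pi^2}{2(1-\gamma_\alpha)} .
\]
So the linear conditions above can be improved to a quadratic one, and no further. For example, take $\gamma_\alpha=1/2$ and $\gamma_\pi=1/10$. The two adiabatic conditions are $\gamma_P>3/5$ and $\gamma_P>1/10$, while the exact threshold for reacting policies is $1/90$. When $\kappa>1$, some action may never be tried, and no algorithm can learn from the trajectory.

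We also allow mixing times of order $t^{\gamma_\rho}$. As $\gamma_P$ decreases to $2\gamma_\rho$, the exponent for reacting policies grows continuously to infinity. The exponent for prearranged policies stays bounded and then jumps to infinity. With no mixing assumption, the threshold is $\gamma_P=2\gamma_\pi$.

\subsection{Relevant Literature.}

Finite-time bounds for $Q$-learning under a fixed policy are given by Qu and Wierman (2020), Li et al.\ (2024) and Peng (2026). Tsitsiklis (1994) and Even-Dar and Mansour (2003) allow general trajectories, but assume that all pairs are visited sufficiently often. Our passage from visit rates to convergence follows the standard method of the last two papers and of Wainwright (2019). The contribution here is the visit rate itself.

Besides Walton (2020), the closest works are two on changing policies. Nanda and Chen (2025) allow rapid change, with bounds involving the least action probability raised to a power that depends on the MDP. Singh et al.\ (2026) allow iterate-dependent policies and decaying exploration, without uniform mixing. In our notation their general error bound is $T^{-(\gamma_P-2\gamma_\pi-1/2)}$ up to logarithms, so it needs $\gamma_P>2\gamma_\pi+1/2$. Chen and Maguluri (2026, Section 6.2) survey the area and note the lack of a general theory for rapidly changing chains. We know of no earlier determination of the visit rate in the diabatic regime.

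It is well known that alternating between well-behaved chains can produce a badly behaved one. Instances are Parrondo's games (Harmer and Abbott 1999), the dynamic graphs of Avin et al.\ (2008), and the unstable chains of Saloff-Coste and Z\'u\~niga (2010). Our example in Section \ref{sec:ratchet} is of this type. Positive results often require a common stationary distribution, as in Shimizu and Shiraga (2021). Our comparison of probabilities through best paths is in the spirit of Freidlin and Wentzell (1984). Tsitsiklis (1989) and Connors and Kumar (1989) develop such order-of-magnitude arguments for inhomogeneous chains in which each transition has a fixed order. Here the orders may oscillate, and this causes the loss.

\subsection{Outline.}
Section \ref{sec:model} sets up the model. Theorem \ref{thm:visit}, in Section \ref{sec:visit}, bounds the visit rate from below. Theorem \ref{thm:examples}, in Section \ref{sec:examples}, supplies the matching examples. Section \ref{sec:Q} applies both to $Q$-learning.

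\section{Model and Assumptions.}\label{sec:model}

\subsection{Mathematical Definitions and Notation.}
We write $u_+=\max(u,0)$ and use $\|\cdot\|$ for total variation distance. Time intervals consist of integers. The coefficient of ergodicity of a stochastic matrix is $\rho(P)=\max_{s,s'}\|P_{s\cdot}-P_{s'\cdot}\|$. It is submultiplicative, and $\|\mu P-\mu'P\|\le\rho(P)\|\mu-\mu'\|$ for distributions $\mu,\mu'$ (Seneta 2006).

Positive constants $c,C$ may change from line to line. They may depend on the MDP and on the constants and exponents in the assumptions, but not on time. We write $X\asymp Y$ if $cY\le X\le CY$, and $X\gtrsim Y$ if $X\ge Y/(\log T)^C$ for all large $T$.

\subsection{Policies and Markov chains}
An MDP has a finite set of pairs $\mathcal X=\mathcal S\times\mathcal A$, with $n=|\mathcal X|$. The state of a pair $x$ is $s(x)$, and $q_x$ is the law of the next state. A policy $\sigma$ selects the pair $x$ with probability $\sigma(x)$ when in state $s(x)$. It induces a transition matrix $P_\sigma$ on $\mathcal S$, with mixing time
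\[
\tau(\sigma)=\min\{k\ge1:\rho(P_\sigma^k)\le1/4\}.
\]
If $P_\sigma$ is irreducible, $\pi_\sigma$ is its stationary distribution, and $\pi_\sigma(x)=\pi_\sigma(s(x))\sigma(x)$.

At time $t\ge1$ the state is $\hat s_t$ and a policy $\sigma_t$ is in force. Let $\mathcal F_t$ be the history up to this point. Given $\mathcal F_t$, the pair $\hat x_t$ is drawn from $\sigma_t$, and then $\hat s_{t+1}$ is drawn from $q_{\hat x_t}$. We call $(\sigma_t)$ a \emph{feedback rule} in general, and a \emph{schedule} if it is deterministic. It is \emph{admissible} if, for every $t$ and every history, $P_{\sigma_t}$ is irreducible and
\begin{align}
\max_x|\sigma_{t+1}(x)-\sigma_t(x)|&\le C_Pt^{-\gamma_P},\tag{A1}\\
\min_x\pi_{\sigma_t}(x)&\ge C_\pi t^{-\gamma_\pi},\tag{A2}\\
\tau(\sigma_t)&\le C_\rho t^{\gamma_\rho}.\tag{A3}
\end{align}
We assume $0\le\gamma_\rho<\gamma_\pi<1$ and $0<\gamma_P\le1+\gamma_\pi$. The last inequality says that (A1) permits a probability to decay like $t^{-\gamma_\pi}$.

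Walton states his assumptions for the chain of pairs, whose matrix is $P^{(t)}_{xy}=q_x(s(y))\sigma_{t+1}(y)$. Up to constants, his conditions on drift and stationary probabilities are (A1) and (A2). The uniform ergodicity condition $\sup_t\rho(P^{(t)})<1$ implies (A3) with $\gamma_\rho=0$.

\subsection{Tabular Q-learning}
Fix rewards $r:\mathcal X\to\mathbb R$ and a discount factor $\beta\in(0,1)$. The optimal $Q$-factor solves $Q^\star(x)=r(x)+\beta\sum_sq_x(s)\max_aQ^\star(s,a)$. Starting from $Q_1=0$, the algorithm changes only the entry $\hat x_t$ at time $t$:
\[
Q_{t+1}(\hat x_t)=(1-\alpha_t)Q_t(\hat x_t)+\alpha_t\Big[r(\hat x_t)+\beta\max_aQ_t(\hat s_{t+1},a)\Big].
\]
Here $\alpha_t=C_\alpha t^{-\gamma_\alpha}$ with $C_\alpha,\gamma_\alpha\in(0,1)$.

\section{Diabatic Theorem}\label{sec:visit}

For $\gamma_P>2\gamma_\rho$ define
\begin{equation}\label{eq:kappa}
\kf=\gamma_\pi+\sum_{j\ge1}\big(\gamma_\pi-j\gamma_P+(2j-1)\gamma_\rho\big)_+,\qquad
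\ks=\gamma_\pi+\sum_{j\ge2}\big(\gamma_\pi-j\gamma_P+(j-1)\gamma_\rho\big)_+ .
\end{equation}
Both sums are finite. Put $\kf=\infty$ if $\gamma_P\le2\gamma_\rho$, and $\ks=\infty$ if $\gamma_P<2\gamma_\rho$. From now on $\kappa$ means $\kf$ for feedback rules and $\ks$ for schedules. We do not treat schedules with $\gamma_P=2\gamma_\rho$.

\begin{theorem}[Diabatic Theorem]\label{thm:visit}
Let $\gamma_P>2\gamma_\rho$ and let $(\sigma_t)$ be admissible. For all large $T$ there is a positive integer $W\le T^{\gamma_\rho}(\log T)^C$ such that, for every pair $z$ and every $t_0\in[T/2,T]$,
\[
\PP\big(\hat x_t=z\text{ for some }t\in[t_0,t_0+W)\,\big|\,\mathcal F_{t_0}\big)\ \ge\ \frac{W\,T^{-\kappa}}{(\log T)^C}.
\]
In particular, the expected number of uses of $z$ in $[T/2,T]$ is $\gtrsim T^{1-\kappa}$.
\end{theorem}

To see where the exponents come from, take $\gamma_\rho=0$, $p=T^{-\gamma_\pi}$ and $\phi=T^{-\gamma_P}$. Only an action of probability $O(\phi)$ can change its order of magnitude while the chain approaches it. Along a best route to $z$, the $j$th such action has stationary probability at most about $\phi^j$. By (A2), it can be turned down only until this probability reaches $p$. It therefore costs a factor no worse than $p/\phi^j$. A schedule cannot see when the chain sets out, so the chain sometimes meets the first of these actions at its most favourable moment. This removes the term $j=1$.

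When $\gamma_\rho>0$, a further difficulty is that the chain may wait for long random times along its route. For schedules we show that it returns to favourable times at only a polylogarithmic cost. The three lemmas used below are stated in Section \ref{sec:lemmas}.

\begin{proof}
Condition on $\mathcal F_{t_0}$ and relabel $t_0$ as time $0$. Put
\[
p=C_\pi(2T)^{-\gamma_\pi},\quad \phi=C_P(T/2)^{-\gamma_P},\quad \tau=\lceil C_\rho T^{\gamma_\rho}\rceil,\quad \ell=\lceil\log_2T\rceil,
\]
\[
L=2\tau\ell,\quad W=L\,\ell^{(n+2)(n^2+1)+1},\quad \eta=\phi W,\quad \theta=2n\eta .
\]
Since $\gamma_P>2\gamma_\rho$ and $\gamma_\pi>\gamma_\rho$, both $\theta W$ and $pW$ tend to zero. We take $T$ large throughout.

Let $\Sigma$ be the set of policies $\sigma$ with $P_\sigma$ irreducible, $\min_x\pi_\sigma(x)\ge p$ and $\max_x|\sigma(x)-\sigma_0(x)|\le\eta$. Every policy used in $[0,W)$ lies in $\Sigma$. Let $\pi_*=\inf_{\sigma\in\Sigma}\pi_\sigma(z)$, and let $V$ be the number of uses of $z$ in $[0,W)$. Steps 1--5 prove
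\begin{equation}\label{eq:mean}
\E V\gtrsim W\pi_*T^{\gamma_\pi-\kappa},
\end{equation}
and Step 6 converts this into a probability.

\medskip\noindent\emph{Step 1: a common part of the policies.}
Let $\sigma^\circ$ be the policy proportional, at each state, to $(\sigma_0-2\eta)_+$. The normalizing sums are at least $1-\theta$, so $(1-\theta)\sigma^\circ\le(\sigma_0-2\eta)_+$. For $\sigma\in\Sigma$ define
\[
v_\sigma=\sigma-(1-\theta)\sigma^\circ .
\]
Call $x$ \emph{light} if $\sigma^\circ(x)=0$, and \emph{heavy} otherwise. The function $v_\sigma$ sums to $\theta$ at each state, and
\begin{equation}\label{eq:light}
v_\sigma(x)=\sigma(x)\in[p,\theta]\quad\text{for light }x,\qquad v_\sigma(x)\in[\eta,\theta]\quad\text{for heavy }x.
\end{equation}
Put $\Gamma=1$ if $z$ is light and $\Gamma=\sigma_0(z)/\eta$ if $z$ is heavy. In both cases $\sigma(z)\asymp\Gamma v_\sigma(z)$ on $\Sigma$.

Write $P_\circ=P_{\sigma^\circ}$. As $P_{\sigma_0}^\tau\ge(1-\theta)^\tau P_\circ^\tau$, we have $\rho(P_\circ^\tau)\le1/4+2\theta\tau\le1/2$. Thus $P_\circ$ has a unique stationary distribution $\nu$, and for every distribution $\mu$,
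\begin{equation}\label{eq:mix}
\|\mu P_\circ^t-\nu\|\le2^{-2\ell}\le p/8\qquad(t\ge L).
\end{equation}

\noindent\emph{Step 2: routes bound the stationary probabilities.}
For pairs $x,y$ and $i\ge1$, let
\[
g_{xy}(i)=(1-1/L)^{i-1}\,(q_xP_\circ^{i-1})(s(y)),\qquad G_{xy}=\sum_{i\ge1}g_{xy}(i)\le L .
\]
A \emph{route} is a sequence of pairs $\mathbf x=(x_1,\dots,x_k)$ with $\nu(s(x_1))\ge p/4$ and
\[
K(\mathbf x):=\nu(s(x_1))\prod_{j<k}G_{x_jx_{j+1}}>0.
\]
For $v:\mathcal X\to(0,\theta]$, let $w_v(y)$ be the maximum of $K(\mathbf x)\prod_{j\le k}v(x_j)$ over routes ending at $y$. We call a maximizer \emph{$v$-optimal}. Because $L\theta<1$, deleting a cycle increases the product. An optimal route therefore has distinct pairs. Its initial segments are also optimal, so along it
\begin{equation}\label{eq:prefix}
w_v(x_j)\le\frac1L\prod_{i\le j}\big(Lv(x_i)\big).
\end{equation}

We claim that routes to every $y$ exist, and that
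\begin{equation}\label{eq:frozen}
\pi_\sigma(s(y))\,v(y)\le Cw_v(y)\qquad\text{whenever }\sigma\in\Sigma\text{ and }v_\sigma\le v\le\theta .
\end{equation}
Stationarity gives $\pi_\sigma=(1-\theta)\pi_\sigma P_\circ+\sum_x\pi_\sigma(s(x))v_\sigma(x)q_x$. Iterate this $L$ times. By \eqref{eq:mix} and $(1-1/L)^L\ge1/4$,
\[
\pi_\sigma(s(y))\le\nu(s(y))+p/8+4\sum_x\pi_\sigma(s(x))v(x)G_{xy}.
\]
The left side is at least $p$. Hence either $\nu(s(y))\ge\pi_\sigma(s(y))/4\ge p/4$, or some $x$ satisfies
\[
\pi_\sigma(s(y))\le8n\,\pi_\sigma(s(x))v(x)G_{xy}.
\]
In the second case repeat the argument at $x$. Since $8n\theta L<1$, the stationary probability of the state strictly increases. We therefore reach the first case within $n$ steps, and the resulting route proves \eqref{eq:frozen}.

Under the same conditions on $\sigma$ and $v$, \eqref{eq:frozen} gives
\begin{equation}\label{eq:two}
\Gamma w_v(z)\ge c\pi_*,\qquad\text{and}\qquad \frac{v_\sigma(y)}{v(y)}\ge\frac{cp}{w_v(y)}\quad\text{for light }y .
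\end{equation}
The second inequality uses $\pi_\sigma(s(y))v_\sigma(y)=\pi_\sigma(y)\ge p$.

\medskip\noindent\emph{Step 3: following a route.}
Lemma \ref{lem:loops} assigns a delay $d_{xy}\in[1,n]$ to each $x,y$ with $G_{xy}>0$. For a route $\mathbf x$ of distinct pairs ending at $z$, define $d_1=0$ and $d_{j+1}=d_j+d_{x_jx_{j+1}}$. These offsets are less than $n^2$. Suppose that a deterministic set $I\subset[L,W-n^2)$ and numbers $a_j$ satisfy
\begin{equation}\label{eq:good}
|I|\ge W\ell^{-(n+2)},\qquad v_{\sigma_{t+d_j}}(x_j)\ge a_j>0\quad\text{for all }t\in I,\text{ all }j\text{ and all histories}.
\end{equation}
We show that
\begin{equation}\label{eq:follow}
\E V\gtrsim W\,\Gamma K(\mathbf x)\prod_ja_j .
\end{equation}

Let $\mu_t$ be the law of $\hat s_t$, and put $m_t(x)=\E\big[\mathbb I[\hat s_t=s(x)]\,v_{\sigma_t}(x)\big]$. Then
\[
\mu_{t+1}=(1-\theta)\mu_tP_\circ+\sum_xm_t(x)q_x .
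\]
Expand this recursion, and use \eqref{eq:mix} and $\theta\le1/L$. This gives
\[
\mu_t(s(x_1))\ge\nu(s(x_1))/4\quad(L\le t<W),\qquad \mu_{t'}(s(y))\ge\sum_{t<t'}m_t(x)g_{xy}(t'-t).
\]
Also $m_t(x_j)\ge a_j\mu_t(s(x_j))$ for $t\in I+d_j$, and $\E V\ge c\Gamma\sum_{t<W}m_t(z)$. Combining these inequalities,
\[
\E V\ge c\,\Gamma\nu(s(x_1))\prod_ja_j\sum_{\substack{t_1\le\dots\le t_k\\ t_1,\dots,t_k\in I}}\ \prod_{j<k}g_{x_jx_{j+1}}\big(d_{x_jx_{j+1}}+t_{j+1}-t_j\big).
\]
Put $\delta=|I|/W$. Apply Lemma \ref{lem:loops} to each factor, and Lemma \ref{lem:return} to the resulting compound geometric variables, of which there are at most $n^2$. The last sum is at least
\[
c\,|I|\Big(\delta^{n^2}-\frac{n^2L}{\delta W}\Big)\prod_{j<k}G_{x_jx_{j+1}} .
\]
By the choice of $W$, the bracket is at least $\delta^{n^2}/2$. This proves \eqref{eq:follow}.

\medskip\noindent\emph{Step 4: feedback rules.}
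Let $v=\sup_{\sigma\in\Sigma}v_\sigma$, and let $\mathbf x$ be a $v$-optimal route to $z$. Take $I=[L,W-n^2)$ and $a_j=\inf_{\sigma\in\Sigma}v_\sigma(x_j)$. Using \eqref{eq:light} for heavy pairs, and \eqref{eq:prefix} and \eqref{eq:two} for light pairs, we get
\[
\frac{a_j}{v(x_j)}\ge c\min\Big\{1,\frac p{\theta^jL^{j-1}}\Big\}\gtrsim\min\Big\{1,\frac p{\phi^j\tau^{2j-1}}\Big\}.
\]
Moreover $\Gamma K(\mathbf x)\prod_jv(x_j)=\Gamma w_v(z)\ge c\pi_*$. So \eqref{eq:follow} gives \eqref{eq:mean} with $\kappa=\kf$.

\medskip\noindent\emph{Step 5: schedules.}
Let $B=2n^2(3n\ell+1)+1$. We first show that each interval $J\subset[L,W-n^2)$ of length $B$ contains a time $t$ for which some route $\mathbf x$ to $z$, with distinct pairs, satisfies
\begin{equation}\label{eq:local}
\Gamma K(\mathbf x)\prod_jv_{\sigma_{t+d_j}}(x_j)\gtrsim\pi_*T^{\gamma_\pi-\ks}.
\end{equation}

Let $J_i\subset J$ be the concentric interval of radius $in^2$, and let $v^{(i)}=\max_{u\in J_i}v_{\sigma_u}$. By \eqref{eq:light}, the non-decreasing sequence $\sum_x\log_2v^{(i)}(x)$ lies in $[-3n\ell,0]$. Hence $v^{(i+1)}\le2v^{(i)}$ for some $i\le3n\ell$. Put $v=v^{(i+1)}$, and let $\mathbf x$ be a $v$-optimal route to $z$.

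Call $x$ \emph{fast} if $v(x)\le2B\phi$. Fast pairs are light, since $2B\phi<\eta$. A pair that is not fast has $v_{\sigma_u}(x)\ge v(x)/2$ throughout $J_{i+1}$, by (A1). If $x$ is the $j$th fast pair on the route, then \eqref{eq:prefix} gives $w_v(x)\le(2B\phi)^jL^{j-1}$. So, by \eqref{eq:two},
\[
\frac{v_{\sigma_u}(x)}{v(x)}\gtrsim\frac p{\phi^j\tau^{j-1}}\qquad(u\in J_{i+1}).
\]
We use this bound only for $j\ge2$. If the first fast pair is $x_l$, choose $t$ with $t+d_l\in J_i$ and $v_{\sigma_{t+d_l}}(x_l)=v^{(i)}(x_l)\ge v(x_l)/2$. If there is no fast pair, take any $t\in J_i$. All the times $t+d_1,\dots,t+d_k$ lie in $J_{i+1}$. Multiplying the bounds and using $\Gamma w_v(z)\ge c\pi_*$ proves \eqref{eq:local}.

Now take at least $W/(2B)$ disjoint intervals $J$. For each one, record the route and the numbers $v_{\sigma_{t+d_j}}(x_j)$ rounded down to powers of two. There are at most $C\ell^n$ possible records. Thus one record $(\mathbf x,a_1,\dots,a_k)$ is shared by a set $I$ of at least $cW/\ell^{n+1}$ of the chosen times. This set satisfies \eqref{eq:good}. Then \eqref{eq:follow} and \eqref{eq:local} give \eqref{eq:mean} with $\kappa=\ks$.

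\medskip\noindent\emph{Step 6: the probability of a visit.}
For a fixed policy $\sigma$, let $M_\sigma$ be the expected number of uses of $z$ in $W$ steps, starting from the pair $z$. No other starting pair gives a larger value. For $\sigma\in\Sigma$, Lemma \ref{lem:hit} and $pW\le1$ give
\[
M_{\sigma^\circ}\le(1-\theta)^{-W}M_\sigma\le C\pi_\sigma(z)/p .
\]
Hence $M_{\sigma^\circ}\le C\pi_*/p$.

Generate each action of the actual process from $\sigma^\circ$ with probability $1-\theta$, and otherwise from $v_{\sigma_t}/\theta$. Starting at the first use of $z$, cut the trajectory before each later draw of the second kind. The expected number of pieces is at most $1+\theta W\le2$. Given its past, each piece contains at most $M_{\sigma^\circ}$ uses of $z$ on average. Therefore $\E V\le C(\pi_*/p)\,\PP(V>0)$. With \eqref{eq:mean}, this gives $\PP(V>0)\gtrsim WT^{-\kappa}$.
\end{proof}

\subsection{Lemmas for Theorem \ref{thm:visit}}\label{sec:lemmas}
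These lemmas are proved in the appendix. A random variable on $\mathbb Z_+=\{0,1,\dots\}$ is \emph{compound geometric} if it is a sum of $M$ i.i.d.\ positive integers, where $M$ is independent of them and $\PP(M=i)=(1-\zeta)\zeta^i$ for some $\zeta\in[0,1)$.

The first lemma describes travel times under the common part of the policies.

\begin{lemma}\label{lem:loops}
If $G_{xy}>0$, there are an integer $d_{xy}\in[1,n]$ and a random variable $Y$ such that
\[
g_{xy}(d_{xy}+i)\ge c\,G_{xy}\,\PP(Y=i)\qquad(i\ge0).
\]
Here $c$ depends only on $n$, and $Y$ is a sum of at most $n$ independent compound geometric variables, each of mean at most $L$.
\end{lemma}

The second says that such travel times lead from a dense set back to the same set, whatever its arithmetic structure.

\begin{lemma}\label{lem:return}
Let $I\subset[0,W)$ have size $\delta W>0$. Let $U$ be uniform on $I$ and let $Y_1,\dots,Y_R$ be compound geometric, all independent. Then
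\[
\PP(U+Y_1+\dots+Y_l\in I\text{ for all }l\le R)\ge\delta^R-\frac1{|I|}\sum_l\E Y_l .
\]
\end{lemma}

The third is a standard fact about a fixed policy. It needs no mixing assumption.

\begin{lemma}\label{lem:hit}
Suppose $P_\sigma$ is irreducible and $\min_x\pi_\sigma(x)\ge p$. Under $\sigma$, the expected time until a given pair $z$ is used is at most $C/p$ from every state. Starting from $z$, the expected number of uses of $z$ in $W$ steps is at most $\pi_\sigma(z)(W+C/p)$.
\end{lemma}

\section{Matching Examples}\label{sec:examples}

We now show that neither exponent can be lowered.

\begin{theorem}\label{thm:examples}
For every real $\kappa'<\kf$ there are an MDP, a pair $z$ and an admissible feedback rule with
\[
\PP(\hat x_t=z)=O(t^{-\kappa'}).
\]
For every real $\kappa'<\ks$ the same holds with an admissible schedule. If $\gamma_\rho=0$, the examples can be chosen so that the chain of pairs has $\rho(P^{(t)})\le1/2$ for all $t$.
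\end{theorem}

Each example is a single finite MDP that works for all $t$. For $\gamma_\rho=0$, the schedules satisfy all of Walton's assumptions on the chain.

If $\kappa=\gamma_\pi$, it suffices to take one state, two actions and $\sigma_t(z)=t^{-\gamma_\pi}/2$. The next three subsections prove the remaining cases, with the following conventions. We allow states to have different numbers of actions, since an action can be duplicated and its probability shared. Each state has a \emph{default} action that receives all unassigned probability. The constant $\lambda>0$ is small enough that this is at least $1/2$.

The first two examples have a \emph{reset} action of probability $\lambda t^{-\gamma_\rho}$, whose destination has the same law from every state. Thus $\rho(P_{\sigma_t})\le1-\lambda t^{-\gamma_\rho}$, which gives (A3). When $\gamma_\rho=0$, we also let the environment turn the outcome of every action into a reset with probability $1/2$. This gives $\rho(P^{(t)})\le1/2$ and alters only the constants below. We use the estimate
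\begin{equation}\label{eq:sum}
\sum_{1\le u<t}u^{-a}(1-\lambda t^{-\gamma_\rho})^{t-1-u}=O(t^{\gamma_\rho-a})\qquad(a\in\mathbb R),
\end{equation}
which follows by splitting the sum at $t/2$.

\subsection{Feedback rules}
Let $\gamma_P\ge2\gamma_\rho$ and $\kf>\gamma_\pi$. The MDP has two parallel lanes. The rule nearly closes the lane that the chain occupies, while the other lane sustains the stationary distribution.

Put $\gamma'=0$ if $\gamma_\rho=0$. Otherwise take $\gamma'\in(0,\gamma_\rho)$ close to $\gamma_\rho$. Let $b=\gamma_P-\gamma_\rho-\gamma'>0$, and let $k\ge1$ be the largest integer with $\gamma_\rho+kb\le\gamma_\pi$.

A state has a level $j\in[1,k+1]$, a lane $l\in\{0,1\}$ and a stage $i\in[1,D]$, where $D\ge3$ is chosen below. The default action stays put. A reset leads to stage $1$ of a uniformly random lane of level $1$. At stages $i<D$, an action of probability $\lambda t^{-\gamma_\rho}$ advances one stage. At stage $D$ of a level $j\le k$, a \emph{gate} action leads to stage $1$ of a uniformly random lane of level $j+1$. Its probability is
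\begin{equation}\label{eq:gate}
\lambda t^{-\gamma_\pi+(j-1)b}+\lambda t^{-\gamma_\rho-b}\,|l-\xi_t| .
\end{equation}
At level $k+1$ the gates have only the first term of \eqref{eq:gate}, and they act as resets. Let $z$ be one of these two gates. Finally, $\xi_1=0$, and $\xi_{t+1}$ is obtained by moving $\xi_t$ a distance $t^{-\gamma'}$ towards the lane of $\hat s_t$, stopping if it arrives.

\emph{Admissibility.} The motion of $\xi_t$ changes \eqref{eq:gate} by $O(t^{-\gamma_P})$. The powers of $t$ change by $O(t^{-1-\gamma_\rho})$, and $\gamma_P\le\gamma_\pi+\gamma_\rho$ because $k\ge1$. This proves (A1).

Under $\sigma_t$, each state is left with probability $O(t^{-\gamma_\rho})$. Its stationary mass is therefore at least $ct^{\gamma_\rho}$ times the flow into it. The resets and advances give mass at least $c$ to all states of level $1$. One of the two lanes has $|l-\xi_t|\ge1/2$. By induction, all states of level $j$ have mass at least $ct^{-(j-1)b}$. Multiplying by the action probabilities gives (A2).

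\emph{The visit rate.} Let $E_t$ be the event that $\hat s_t$ is at stage $D$ in a lane $l\ne\xi_t$. On $E_t$ the lane has changed within the last $\lceil t^{\gamma'}\rceil$ steps, and $D-1$ advances have occurred since. So for large $t$,
\[
\PP(E_t)\le\binom{\lceil t^{\gamma'}\rceil}{D-1}(2\lambda t^{-\gamma_\rho})^{D-1}.
\]
This is zero if $\gamma_\rho=0$. Otherwise we choose $D$ so large that it is negligible against the finitely many powers of $t$ below.

Outside $E_t$, the gate facing the chain has only the first term of \eqref{eq:gate}. To be in level $j+1$, the chain must have used a gate of level $j$ and avoided resets since. By \eqref{eq:sum}, if level $j$ is occupied with probability $O(t^{-a})$, then level $j+1$ is occupied with probability $O(t^{-a-\gamma_\pi+(j-1)b+\gamma_\rho})$. Starting from $a=0$, we obtain $\PP(\hat x_t=z)=O(t^{-e})$, where
\[
e=\sum_{j=1}^k\big(\gamma_\pi-\gamma_\rho-(j-1)b\big)+\gamma_\pi-kb=\gamma_\pi+\sum_{j\ge1}(\gamma_\pi-\gamma_\rho-jb)_+ .
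\]
This equals $\kf$ if $\gamma_\rho=0$. Otherwise it tends to $\kf$ as $\gamma'\uparrow\gamma_\rho$, including when $\gamma_P=2\gamma_\rho$.\hfill$\square$

\subsection{Schedules}
Let $\gamma_P>2\gamma_\rho$ and $\ks>\gamma_\pi$. A schedule cannot see the chain, so it must obstruct every route at every starting time. We achieve this with a periodic pattern on a tree. Put
\[
b=\gamma_P-\gamma_\rho,\qquad f_j=\gamma_\rho+jb,\qquad B_j=\sum_{i=2}^j(\gamma_\pi-f_i).
\]
Let $k\ge2$ be the largest integer with $f_k\le\gamma_\pi$. Then $\ks=\gamma_\pi+B_k$, and $\gamma_P=f_1<1$.

\emph{Networks.} Fix a period $N$. A network consists of a source state $o$ and finitely many \emph{rings}. Resets lead to $o$, as does the default action at $o$. A ring has $N$ states indexed by $\mathbb Z_N$, and its default action moves from position $i$ to $i+1$. A ring is entered at position $1$ through one or more gate actions. It has a single outgoing gate, at a position $D$ called its \emph{delay}. Thus, if the chain enters by a gate at time $u$ and leaves by the gate at time $t$, then $t-u\equiv D\pmod N$, however long it stays.

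The rings form a tree directed towards a \emph{top} ring, and each leaf is fed by a gate at $o$. The outgoing gate of the top ring is added last.

We specify the schedule by giving each gate $e$ an $N$-periodic \emph{height} $h_t(e)$. Put $h_t(o)=\gamma_\rho$, and for a ring $y$ let $h_t(y)$ be the least height of a gate entering it. A gate $e$ out of $y$, which is a ring or $o$, is given probability
\[
\lambda\,t^{-\gamma_\rho-h_t(e)+h_t(y)} .
\]
For all gates but the last, we require
\begin{equation}\label{eq:height}
h_t(y)+b\le h_t(e)\le\gamma_\pi .
\end{equation}
These gates have probability at most $\lambda t^{-\gamma_P}$, so they satisfy (A1) however their heights oscillate. We will arrange that the top ring has constant height $f_k$. The last gate, $z$, leads from it to $o$ and has height $\gamma_\pi$. The probabilities of $z$ and of the resets are fixed powers of $t$. They change by $O(1/t)$, so (A1) holds.

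Define the \emph{deficit} by $\Delta_t(o)=0$ and, for a ring $y$ with delay $D$,
\begin{equation}\label{eq:deficit}
\Delta_t(y)=\min_{e:\,y'\to y}\big[h_{t-D}(e)+\Delta_{t-D}(y')\big]-h_t(y).
\end{equation}
For each gate $e$ out of $y$ we then have
\begin{equation}\label{eq:flows}
\pi_{\sigma_t}(e)\asymp t^{-h_t(e)},\qquad \PP(\hat x_t=e)=O\big(t^{-h_t(e)-\Delta_t(y)}\big).
\end{equation}
Both statements follow by induction up the tree. For the first, balancing flows at $o$ gives $\pi_{\sigma_t}(o)\ge c$. A ring is left with probability of order $t^{-\gamma_\rho}$ from each of its states. Each state passes to the next with probability at least $1/4$, so their masses are comparable. Each therefore has mass of order $t^{\gamma_\rho-h_t(y)}$. This gives the first statement, and also (A2).

For the second statement, sum over the last time $u$ at which a gate into $y$ was used. Only $u\equiv t-D$ contributes, and no reset may have occurred since. Now apply \eqref{eq:sum} and \eqref{eq:deficit}.

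It remains to build a network whose top ring has constant height $f_k$ and deficit at least $B_k-\epsilon$ at all times.

\emph{A sawtooth.} Let $R,M$ be positive integers, let $N>RM^2$ be prime, and let $S\subset\mathbb Z_N$ have $1\le|S|\le M$. There are $D\in\mathbb Z_N$ and $\omega:\mathbb Z_N\to[0,1]$, supported on at most $RM$ points, such that
\begin{equation}\label{eq:saw}
\omega_{t-D}-\omega_t\ge-1/R\quad\text{for all }t,\qquad \omega_t=0\ \text{ and }\ \omega_{t-D}=1\quad\text{for }t\in S .
\end{equation}
Indeed, at most $RM^2$ values of $D$ satisfy $iD\in S-S$ for some $i\in[1,R]$. For any other $D$, the points $t-iD$ with $t\in S$ and $0\le i\le R$ are distinct. Set $\omega_{t-iD}=1-(i-1)/R$ for $t\in S$ and $1\le i\le R$, and set $\omega=0$ elsewhere.

\emph{The induction.} We claim the following for $1\le j\le k$. Given $\epsilon>0$ and $M$, for all large primes $N$ and every $S\subset\mathbb Z_N$ with $1\le|S|\le M$, there is a network satisfying \eqref{eq:height} whose top ring $y$ has these properties:
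\begin{enumerate}
\item[(i)] $\Delta_t(y)\ge B_j-\epsilon$ for all $t$.
\item[(ii)] If $j<k$, then $h_t(y)\le\gamma_\pi-b$ for all $t$, while $h_t(y)=f_j$ and $\Delta_t(y)\ge B_{j+1}-\epsilon$ for $t\in S$.
\item[(iii)] If $j=k$, then $h_t(y)=f_k$ for all $t$.
\end{enumerate}
Each step of the induction turns a deficit available at a few prescribed times into one that holds at all times.

Take $D$ and $\omega$ from \eqref{eq:saw} with $R=\lceil2/\epsilon\rceil$, and let $A=(\gamma_\pi-f_{j+1})_+<1$. Give $y$ the delay $D$. We will feed it so that
\begin{equation}\label{eq:feed}
h_t(y)=f_j+A\omega_t,\qquad h_t(e)+\Delta_t(y')\ge h_t(y)+B_j-\epsilon/2\quad\text{for every gate }e:y'\to y\text{ and all }t.
\end{equation}
Then \eqref{eq:deficit} gives
\[
\Delta_t(y)\ge B_j-\epsilon/2+A(\omega_{t-D}-\omega_t).
\]
For $j<k$ we have $f_j+A=\gamma_\pi-b$ and $B_j+A=B_{j+1}$, while $A=0$ for $j=k$. So (i)--(iii) follow from \eqref{eq:saw}.

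For $j=1$, one gate from $o$ with height $f_1+A\omega_t$ satisfies \eqref{eq:height} and \eqref{eq:feed}.

For $j\ge2$ and each $i\in\mathbb Z_N$, apply the claim for $j-1$ with tolerance $\epsilon/2$ and the set $S_i=\operatorname{supp}\omega\cup\{i\}$. This is possible for large $N$, because $|S_i|\le RM+1$ independently of $N$. Let these $N$ networks share the source, and call their top rings $y_i$. Join $y_i$ to $y$ by a gate $e_i$ with
\[
h_t(e_i)=\begin{cases}f_j+A\omega_t,&t\equiv i,\\ \gamma_\pi,&t\not\equiv i.\end{cases}
\]
Property (ii) of $y_i$ gives \eqref{eq:height}, and $h_t(y)=f_j+A\omega_t$ by construction. If $t\in S_i$, the inequality in \eqref{eq:feed} follows from (ii). If $t\notin S_i$, then $\omega_t=0$, and (i) gives
\[
h_t(e_i)+\Delta_t(y_i)\ge\gamma_\pi+B_{j-1}-\epsilon/2=f_j+B_j-\epsilon/2 .
\]
This proves the claim. Taking $j=k$ and applying \eqref{eq:flows} to $z$ gives $\PP(\hat x_t=z)=O(t^{-\ks+\epsilon})$.\hfill$\square$

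\subsection{Schedules that outrun mixing}\label{sec:ratchet}
Let $\gamma_P<2\gamma_\rho$. We give schedules with arbitrarily large exponent. This also covers feedback rules in this range.

Choose $\epsilon>0$ so that $a=\gamma_\rho-2\epsilon$ exceeds $\gamma_P/2$. Let $\psi:\mathbb R\to[-1,1]$ be Lipschitz and $1$-periodic, equal to $1$ on one interval of positive length and to $-1$ on another. Put
\[
u_t=\tfrac14t^{-\gamma_\rho+\epsilon},\qquad y_t=t^{\epsilon\psi(t^{1-a})}.
\]
The states are $0,\dots,K$, and the default action stays put. Below $K$, an action of probability $u_t$ moves up by one. Above $0$, an action moves down by one, with probability $u_ty_t$ at odd states and $u_t/y_t$ at even states.

These probabilities are at most $t^{-a}/4$, and their logarithms change by $O(t^{-a}\log t)$ per step. Since $2a>\gamma_P$, (A1) holds. By detailed balance, $\pi_{\sigma_t}$ is proportional to $1$ on even states and to $1/y_t$ on odd states. Every pair thus has stationary probability at least $ct^{-\gamma_\rho}$, which gives (A2). Two copies of a lazy birth--death chain can be coupled so that they meet by the time the upper one hits $0$. Lemma \ref{lem:hit} therefore gives (A3).

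During $[t/2,t]$, one period of the oscillation lasts of order $t^a$ steps. In each period, every state above $0$ has downward probability of order $t^{-a}$ for at least $ct^a$ steps. The chance of any upward move in a period is $O(t^{-\epsilon})$. Hence, from any state, the chain reaches $0$ within $K$ periods with probability at least $c$. It follows that the chain visits $0$ during $[t-t^{a+\epsilon/2},t]$, except with probability $O(\exp(-ct^{\epsilon/2}))$. To be in state $K$ at time $t$, it must then make $K$ upward moves in that interval. This has probability
\[
O\big((t^{a+\epsilon/2}u_t)^K\big)=O(t^{-K\epsilon/2}).
\]
Take $K$ large and let $z$ be any pair at state $K$. This completes the proof of Theorem \ref{thm:examples}.\hfill$\square$

\section{Application to Tabular Reinforcement Learning}\label{sec:Q}

The two theorems determine the region of convergence of $Q$-learning up to its boundary. Parts a)--c) below hold for feedback rules and for schedules, each with its own $\kappa$.

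\begin{theorem}\label{thm:Q}
\noindent a) If $\gamma_\alpha+\kappa<1$, then for every MDP and every admissible $(\sigma_t)$, almost surely
\[
\|Q_T-Q^\star\|_\infty=O\big(T^{-\gamma_\alpha/2}\sqrt{\log T}\big).
\]
b) If $\gamma_\alpha+\kappa>1$, there is an admissible example with $\inf_T\|Q_T-Q^\star\|_\infty>0$ almost surely.

\smallskip\noindent
c) If $\kappa>1$, there is an admissible example with two possible reward functions such that the following holds for every $T$. Any estimate of $Q^\star$ from the pairs and rewards observed up to time $T$ has, for one of the two reward functions, error at least $1/2$ with probability at least $1/4$.

\smallskip\noindent
d) Suppose that (A3) is dropped. If $\gamma_P>2\gamma_\pi$, then a) and b) hold with $\kappa=\gamma_\pi$. If $\gamma_P<2\gamma_\pi$, then examples as in b) and c) exist for every $\gamma_\alpha$, even among schedules.
\end{theorem}

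The exponent in a) does not involve $\gamma_P$, $\gamma_\pi$ or $\gamma_\rho$. Throughout the region of convergence, the error has the order familiar from a fixed policy.

\begin{proof}
a) Fix $\kappa'\in(\kappa,1-\gamma_\alpha)$, and divide $[T/2,T]$ into blocks of length $\lceil T^{\kappa'}\rceil$, ignoring any remainder. Apply Theorem \ref{thm:visit} to successive windows. Every pair is used in every block, except with probability $O(\exp(-T^c))$.

Next we separate out the noise. Let
\[
\varepsilon_t=r(\hat x_t)+\beta\max_aQ^\star(\hat s_{t+1},a)-Q^\star(\hat x_t).
\]
This has mean zero given $\mathcal F_t$ and $\hat x_t$, and is bounded by a constant $\bar\varepsilon>0$. For a pair $x$, write $a_t=\alpha_t\mathbb I[\hat x_t=x]\le\bar\alpha:=\alpha_{\lceil T/2\rceil}$. Define $Z_{\lceil T/2\rceil}(x)=0$ and $Z_{t+1}(x)=(1-a_t)Z_t(x)+a_t\varepsilon_t$.

For real $\lambda$, put $Y_t=\exp(\lambda Z_t(x)-\lambda^2\bar\alpha\bar\varepsilon^2/2)$. Hoeffding's lemma and $a_t^2\le a_t\bar\alpha$ give
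\[
\E[Y_{t+1}\mid\mathcal F_t,\hat x_t]\le Y_t^{1-a_t}\le Y_t+1 .
\]
Thus $\E Y_t\le T$. By Markov's inequality and a union bound, with probability at least $1-2nT^{-2}$ we have $\|Z_t\|_\infty\le\zeta:=\bar\varepsilon\sqrt{8\bar\alpha\log T}$ throughout $[T/2,T]$.

On this event, the quantity $H_t(x)=\big(|Q_t(x)-Q^\star(x)-Z_t(x)|-\beta\zeta/(1-\beta)\big)_+$ satisfies
\[
H_{t+1}(x)\le(1-a_t)H_t(x)+a_t\beta\|H_t\|_\infty .
\]
So $\|H_t\|_\infty$ never increases, and it shrinks by a factor $1-(1-\beta)\alpha_T$ over each block in which all pairs are used. The iterates are bounded by $\|r\|_\infty/(1-\beta)$. Hence
\[
\|Q_T-Q^\star\|_\infty\le\frac\zeta{1-\beta}+C\exp\big(-cT^{1-\kappa'-\gamma_\alpha}\big).
\]
The failure probabilities are summable in $T$, so the Borel--Cantelli lemma finishes the proof.

\smallskip\noindent
b) Take the example of Theorem \ref{thm:examples} with $1-\gamma_\alpha<\kappa'<\kappa$, and let $r\equiv1$. Then $0\le Q_t\le Q^\star\equiv1/(1-\beta)$, and
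\[
Q^\star(z)-Q_T(z)\ge\frac1{1-\beta}\prod_{t<T}\big(1-\alpha_t\mathbb I[\hat x_t=z]\big).
\]
Since $\sum_t\alpha_t\PP(\hat x_t=z)<\infty$, the infinite product is almost surely positive.

\smallskip\noindent
c) Take $1<\kappa'<\kappa$, so that $\sum_t\PP(\hat x_t=z)<\infty$. Duplicate the action of $z$, and give the new pair $z'$ a small fixed fraction of its probability. This preserves admissibility. For a small enough fraction, $z'$ is never used with probability at least $1/2$. The policies in our examples ignore rewards. So on this event, the reward functions $0$ and $\mathbb I[\,\cdot=z']$ produce the same observations. Their values of $Q^\star(z')$ differ by at least $1$, which gives the claim.

\smallskip\noindent
d) Let $\gamma_P>2\gamma_\pi$ and $W=\lceil CT^{\gamma_\pi}\rceil$. By Lemma \ref{lem:hit} and Markov's inequality, the fixed policy $\sigma_{t_0}$ uses $z$ within $W$ steps with probability at least $3/4$. By (A1), its trajectory can be coupled with the actual one so that they differ in these steps with probability $O(W^2T^{-\gamma_P})=o(1)$. Each window therefore contains a use of $z$ with conditional probability at least $1/2$, and the proof of a) applies. The one-state example gives b). If $\gamma_P<2\gamma_\pi$, apply b) and c) with any $\gamma_\rho\in(\gamma_P/2,\gamma_\pi)$, for which $\ks=\infty$.
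\end{proof}

\section{Conclusions and Future Work.}

Stationary probabilities constrain exploration well after they cease to approximate the law of the chain. The exponents \eqref{eq:kappa} measure exactly how much they guarantee. For a fixed MDP, they show that Walton's conditions for $Q$-learning can be weakened to $\gamma_\alpha+\kappa<1$, and that no further improvement is possible apart from the boundary.

We have left open the boundary cases of Theorem \ref{thm:Q}, and schedules with $\gamma_P=2\gamma_\rho$. Our exponents are suprema over MDPs, and our constants and logarithmic factors depend on the MDP. The scheduled examples are large, so it would be useful to know the exponent for a given number of states. It is also natural to ask how much of the loss can occur under a particular feedback rule, such as a softmax of the current $Q$-factors.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
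\item Avin, C., Kouck\'y, M., Lotker, Z. (2008). How to explore a fast-changing world. \emph{ICALP}.
\item Chen, Z., Maguluri, S.\,T. (2026). Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework. arXiv:2605.31309.
\item Connors, D.\,P., Kumar, P.\,R. (1989). Simulated annealing type Markov chains and their order balance equations. \emph{SIAM J. Control Optim.} 27.
\item Even-Dar, E., Mansour, Y. (2003). Learning rates for Q-learning. \emph{J. Mach. Learn. Res.} 5.
\item Freidlin, M.\,I., Wentzell, A.\,D. (1984). \emph{Random Perturbations of Dynamical Systems}. Springer.
\item Harmer, G.\,P., Abbott, D. (1999). Losing strategies can win by Parrondo's paradox. \emph{Nature} 402.
\item Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.} 53.
\item Li, G., Cai, C., Chen, Y., Wei, Y., Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. \emph{Oper. Res.} 72.
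\item Nanda, P., Chen, Z. (2025). A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132.
\item Peng, Y. (2026). Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.
\item Qu, G., Wierman, A. (2020). Finite-time analysis of asynchronous stochastic approximation and Q-learning. \emph{COLT}.
\item Saloff-Coste, L., Z\'u\~niga, J. (2010). Merging and stability for time inhomogeneous finite Markov chains. arXiv:1004.2296.
\item Seneta, E. (2006). \emph{Non-negative Matrices and Markov Chains}. Springer.
\item Shimizu, N., Shiraga, T. (2021). Reversible random walks on dynamic graphs. arXiv:2102.08002.
\item Singh, R., Chandak, S., Moulines, E., Borkar, V.\,S., Bambos, N. (2026). Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274.
\item Tsitsiklis, J.\,N. (1989). Markov chains with rare transitions and simulated annealing. \emph{Math. Oper. Res.} 14.
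\item Tsitsiklis, J.\,N. (1994). Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning} 16.
\item Wainwright, M.\,J. (2019). Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.
\item Walton, N. (2020). An adiabatic theorem for policy tracking with TD-learning. arXiv:2010.12848.
\end{list}

\appendix
\section{Additional Proofs for Section \ref{sec:visit}}

\begin{proof}[Proof of Lemma \ref{lem:loops}]
We use the classical loop-erasure decomposition. Put $A=(1-1/L)P_\circ$, and consider a path of states ending at $s(y)$. Let $s_0$ be its first state, let $s_1$ be the state following its last visit to $s_0$, and continue in this way. This represents the path uniquely as a simple path $s_0,\dots,s_d=s(y)$, with a closed walk inserted at each $s_j$ that avoids $s_0,\dots,s_{j-1}$.

Let $A_j$ be $A$ with the states $s_0,\dots,s_{j-1}$ deleted, and let $u_j(i)=A_j^i(s_j,s_j)$ for $i\ge0$. Then
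\[
g_{xy}(i)=\sum_{(s_0,\dots,s_d)}q_x(s_0)\prod_{j=1}^dA(s_{j-1},s_j)\;(u_0*\dots*u_d)(i-d-1).
\]
The number of simple paths is bounded in terms of $n$. So one term has total mass at least $cG_{xy}$. Keep that term and put $d_{xy}=d+1\le n$.

Splitting a closed walk at its returns shows that $u_j=\sum_{k\ge0}f_j^{*k}$, where the first-return weights $f_j$ have total mass at most $1-1/L$. Thus $u_j$, once normalized, is a compound geometric law. To bound its mean, let $H=\sum_{i\ge0}A_j^i$. The row sums of $H$ are at most $L$. Also $H(s,s_j)\le H(s_j,s_j)$, by decomposing at the first visit to $s_j$. Hence
\[
\sum_i(i+1)u_j(i)=\sum_sH(s_j,s)H(s,s_j)\le L\,H(s_j,s_j)=L\sum_iu_j(i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:return}]
We first show that the event has probability at least $\delta^R$ when sums are taken modulo $W$. Let $\zeta_l$ be the geometric parameter of $Y_l$. We may discard any $l$ with $\zeta_l=0$.

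A random walk on $\mathbb Z_W$ preserves the uniform distribution. We use the standard form of Kac's recurrence theorem (Kac 1947): if such a walk starts uniformly on $I$, then its position at the first return to $I$ is uniform on $I$, and the mean return time is at most $1/\delta$. For a reducible walk, this follows by considering each coset separately.

Fix integers $k_1,\dots,k_R\ge0$. Starting at $U$, run the walk whose steps are distributed as the summands of $Y_1$, until its $k_1$th return to $I$. Continue with the steps of $Y_2$ for $k_2$ returns, and so on. Let $N_l$ be the number of steps in the $l$th stage. Each stage starts uniformly on $I$, so $\E N_l\le k_l/\delta$. Classifying the event by the number of returns in each stage, its probability is
\[
\sum_{k_1,\dots,k_R\ge0}\E\prod_l(1-\zeta_l)\zeta_l^{N_l}
\ \ge\ \sum_{k_1,\dots,k_R\ge0}\prod_l(1-\zeta_l)\zeta_l^{k_l/\delta}
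\ =\ \prod_l\frac{1-\zeta_l}{1-\zeta_l^{1/\delta}}\ \ge\ \delta^R .
\]
The first inequality is Jensen's. The last is Bernoulli's, in the form $1-\zeta^{1/\delta}\le(1-\zeta)/\delta$.

The events with and without reduction modulo $W$ agree unless $U+\sum_lY_l\ge W$. Given the $Y_l$, this holds for at most $\sum_lY_l$ values of $U$. Subtracting its probability proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hit}]
Let $q_{\min}$ be the least positive transition probability of the MDP. The chain of pairs is irreducible, and its mean return time to $x$ is $1/\pi_\sigma(x)\le1/p$. So, from any state $s$ with $q_x(s)>0$, the mean time until $x$ is used is at most $1/(pq_{\min})$. The same bound holds for the time to reach $s(x)$.

Given a state $s$, choose distinct pairs $z=x_1,\dots,x_k$ with $q_{x_i}(s(x_{i+1}))>0$ for $i<k$, and $q_{x_k}(s)>0$. From $s$, wait to reach $s(x_k),\dots,s(x_2)$ in turn, and then wait for a use of $z$. The total mean time is at most $n/(pq_{\min})$.

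For the second claim, start from $z$ at time $0$. Let $V$ count the uses of $z$ in $[0,W)$, and let $S$ be the time of its first use at or after $W$. Then $S$ is the sum of the first $V$ return times. Wald's identity gives $\E V=\pi_\sigma(z)\E S\le\pi_\sigma(z)(W+C/p)$.
\end{proof}

\end{document}
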